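# Lifting Gaussian Bayesian Networks Under Well-Spread Partial Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Bayesian networks with logical variables describe many continuous random variables with few parameters. Hartwig, Braun and Möller showed that their joint distribution has a representation whose size is independent of the domain sizes, even if logical variables overlap. The accompanying query answering algorithm needs the evidence to fill complete blocks. This paper extends lifting to partial evidence that is *spread*, a condition on the set of observed variables that involves neither weights nor variances. For a fixed network with polynomially related domain sizes, it covers all but a vanishing fraction of all evidence sets. For those sets, we compute posterior means to inverse polynomial error with a linear number of arithmetic operations. After one pass over the evidence, we obtain each posterior variance within a factor $1+o(1)$ in constant time. On complete blocks the answers are exact, and the cost of the mean falls from the product to the sum of the numbers of evidence and query variables.

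## 1 Introduction and Related Work

Measurements on patients, products or sensors are continuous, relational and usually incomplete. Gaussian Bayesian networks (GBNs) model continuous random variables (randvars) [Shachter and Kenley, 1989]. Lifting groups interchangeable randvars into parameterized randvars (PRVs) by means of logical variables (logvars) [Poole, 2003]. Incomplete evidence destroys this interchangeability. In discrete models, conditioning on binary relations is #P-hard in general and tractable at bounded Boolean rank [Van den Broeck and Darwiche, 2013].

For continuous models, Choi et al. [2010] lift variable elimination with pairwise Gaussian potentials, and Hartwig and Möller [2020] lift GBNs whose logvars do not overlap. Our starting point is the work of Hartwig et al. [2021], who allow overlaps. They answer *liftable* queries, in which the evidence fills complete blocks. Their runtime contains the product $N_EN_Q$ of the numbers of evidence and query randvars, which they name as a target for further work. The journal version additionally groups evidence that has the same effect on neighboring variables [Hartwig et al., 2024].

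**Example 1** (Incomplete records). *Hartwig et al. [2021] consider the network* Effect(Medicine) → Dose(Patient, Medicine) → Severity(Patient). *Suppose that there are $n$ patients and $n$ medicines, and that a random half of the doses is recorded. With high probability, no two patients and no two medicines remain interchangeable. The query is not liftable, and splitting the domains into interchangeable groups grounds the model.*

The closest results on such evidence concern crossed random effects models, which are networks with one observed PRV and independent hidden parents. For random intercepts on balanced or random designs, linear cost is known for Gibbs sampling [Papaspiliopoulos et al., 2020], backfitting [Ghosh et al., 2022] and conjugate gradients [Pandolfi et al., 2024]. Lyu et al. [2025] approximate the inverse covariance of crossed designs with interactions and no empty cells. Lin et al. [2025] accelerate the individual iterations of solvers on incomplete grids. We treat every parameterized GBN, with any number of layers, sums over logvars, and partial evidence on several PRVs at once.

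We make three contributions.

1. For spread evidence, we construct a *lifted posterior* whose size is independent of the domain sizes. It approximates posterior covariances within a factor that does not depend on the weights or variances (Theorems 1 and 2).
2. For the same evidence, we answer queries to any accuracy, using passes of linear cost (Theorem 3). On liftable queries the answer is exact and the term $N_EN_Q$ disappears.
3. For a fixed network with polynomially related domain sizes, we show that random evidence is spread, and so is arbitrary evidence after a random perturbation (Theorem 4). At constant observation rates, posterior means cost $O(N_E+N_Q)$ for inverse polynomial error.

Several tools are classical. The decomposition in Section 2.4 comes from the analysis of variance [Nelder, 1965; Tjur, 1984]. Our update (8) has the form of moment matching in expectation propagation [Minka, 2001]. Replacing Schur complements level by level is the idea of multilevel preconditioning [Axelsson and Vassilevski, 1989]. The new step is that spread evidence on one level acts on all lower levels like a symmetric Gaussian factor, with a relative error that no choice of parameters can amplify.

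Section 2 fixes notation. Section 3 constructs the lifted posterior, Section 4 gives the operations for computing with it, and Section 5 answers queries. Section 6 derives runtimes for random evidence, Section 7 returns to Example 1, and Section 8 concludes.

## 2 Preliminaries and Notations

For self-adjoint operators or quadratic forms, $X\approx_\kappa Y$ means $\kappa^{-1}Y\preceq X\preceq\kappa Y$. We write $K[f]=\langle f,Kf\rangle$ and use $\top$ for adjoints. Runtimes count exact arithmetic operations and table look-ups.

### 2.1 Parameterized Gaussian Bayesian Networks

Each of $\Lambda$ logvars $l$ has a finite domain $D(l)$. For a set $A$ of logvars, let $D(A)=\prod_{l\in A}D(l)$ and $N_A=|D(A)|$. The restriction of a tuple $a$ to $A$ is $a_A$.

**Definition 1.** *A parameterized GBN is a directed acyclic graph on PRVs $1,\dots,M$. PRV $i$ has a set $L_i$ of at most $S$ logvars, its* scope*, and a variance $\lambda_i>0$. Each edge $j\to i$ has a real weight $\beta_{ji}$. With the known means subtracted, the ground randvars satisfy*

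$$x_i(a)=\sum_{j\to i}\beta_{ji}\sum_{\substack{b\in D(L_j)\\ b=a\text{ on }L_i\cap L_j}}x_j(b)+\xi_i(a),\qquad a\in D(L_i),\tag{1}$$

*where the $\xi_i(a)\sim\mathcal N(0,\lambda_i)$ are independent.*

### 2.2 Queries

A query $P(Q\mid E=e)$ has disjoint nonempty sets $Q$ and $E$ of $N_Q$ and $N_E$ ground randvars. Its answer is the Gaussian with

$$\mu^*=\Sigma_{QE}\Sigma_{EE}^{-1}e,\qquad \Sigma^*=\Sigma_{QQ}-\Sigma_{QE}\Sigma_{EE}^{-1}\Sigma_{EQ}.$$

A *window* selects a nonempty subset of each domain, including all instances that occur in $Q$ or $E$. Within a window, a PRV is *full* if all its groundings are observed, *hidden* if none is, and *partial* otherwise.

### 2.3 Current Lifting Approach

The lifted joint of Hartwig et al. [2021] consists of coefficients $\rho$ with

$$\operatorname{Cov}(x_i(a),x_j(b))=\sum_{A\subseteq L_i\cap L_j}\rho_A(i,j)\,\mathbf 1[a_A=b_A].\tag{2}$$

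They construct it in time $O(M^32^\Lambda)$. With $M_E$ evidence PRVs and $M_Q$ query PRVs, they answer liftable queries in time

$$O\big(M_E^2M_Q2^{2S}+M_EM_Q^22^{2S}+M_E2^{3S}+N_EN_Q\big).$$

In our terms, a liftable query has a window without partial PRVs.

### 2.4 Strata

We delete logvars with only one instance from all scopes. Let $\mathcal C$ be the family of intersections of one or more scopes. Its members are the *strata*, and $|\mathcal C|\le\min(2^M,M2^S)$. Sums over sets now range over strata. The *rank* of $A$ is the largest $k$ for which there is a chain of strata $A_0\subsetneq\dots\subsetneq A_k=A$. Let $h$ be the maximum of $1$ and all ranks.

Let $R_A$ be the space of real functions on $D(A)$, with

$$\langle f,g\rangle=N_A^{-1}\sum_a f(a)g(a).$$

For $A'\subseteq A$, we regard $R_{A'}$ as a subspace of $R_A$. Inner products of vector-valued functions are summed over the coordinates, and matrices act on such functions pointwise. Put

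$$W_A=\sum_{A'\subsetneq A}R_{A'},\qquad d_A=\dim W_A,\qquad H_A=R_A\cap W_A^\perp .$$

The space $H_A$ is nonzero, since it contains products of mean-zero functions of the individual logvars.

Let $\Pi_A$ average over the logvars outside $A$. For $f\in H_A$ and a stratum $L$, the function $\Pi_Lf=\Pi_{L\cap A}f$ equals $f$ if $A\subseteq L$, and is zero otherwise. Hence the $H_A$ are orthogonal, and induction gives $R_L=\bigoplus_{A\subseteq L}H_A$. The kernels $k_A$ of the projections onto $H_A$ are determined by

$$\sum_{A'\subseteq A}k_{A'}(a,b)=N_A\mathbf 1[a_A=b_A].\tag{3}$$

Let $\phi_a\in W_A$ represent evaluation at $a$. By (3), $\|\phi_a\|^2$ does not depend on $a$. It therefore equals its average, which is $d_A$.

Let $I_A=\{i:A\subseteq L_i\}$, and let $x^A$ be the vector of the $H_A$-components of the $x_i$ with $i\in I_A$.

**Lemma 1.** *The marginal distribution on any window has density proportional to $\exp(-q/2)$, where*

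$$q(x)=\sum_A K_A[x^A]\tag{4}$$

*and each $K_A$ is a positive definite matrix indexed by $I_A$. The matrices can be computed in time $O(M^2(M+S)2^S)$.*

*Proof.* First take the whole domains. The inner sum in (1) is $N_{L_j\setminus L_i}\Pi_{L_i}x_j$. Splitting $\sum_i(N_{L_i}/\lambda_i)\|\xi_i\|^2$ into strata gives (4) with

$$v^\top K_Av=\sum_{i\in I_A}\frac{N_{L_i}}{\lambda_i}\Big(v_i-\sum_{j\in I_A,\ j\to i}\beta_{ji}N_{L_j\setminus L_i}v_j\Big)^2 .$$

This form is positive definite because the graph is acyclic.

A density of the form (4) is equivalent to covariances $\sum_A\Sigma_A(i,j)k_A(a,b)$, where $\Sigma_A=K_A^{-1}$. By (3), these equal (2) when $\rho$ is supported on $\mathcal C$ and

$$\Sigma_A(i,j)=\sum_{A\subseteq A'\subseteq L_i\cap L_j}\rho_{A'}(i,j)/N_{A'}.\tag{5}$$

Solve this triangular system for $\rho$. Equation (2) remains valid on a window. If a logvar is deleted there, we add the coefficients whose index sets become equal. Evaluating (5) with the window sizes gives the new $\Sigma_A$. They are positive definite because the marginal is nondegenerate and $H_A\ne0$.

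Since $\sum_A|I_A|\le M2^S$, all inversions cost $O(M^32^S)$. Equation (5) extends to all subsets $A$ of $L_i\cap L_j$ if its left side is read at the smallest stratum containing $A$. The fast Möbius transform then handles each pair $(i,j)$ in time $O(S2^S)$. ∎

From now on, all domains and strata refer to a fixed window with $N$ ground randvars. We write $K$ for the operator with $q(x)=K[x]$.

## 3 Handling Partial Evidence in the Lifted Joint

Let $V$ be the space of vectors $x$ that vanish on $E$. The centered posterior is the Gaussian on $V$ with density proportional to $\exp(-q/2)$. Let $\Gamma$ be its covariance operator, extended by zero on $V^\perp$. This section approximates $\Gamma$. It uses only the form (4), so it also applies after PRVs have been marginalized out.

### 3.1 Spread Evidence

Let $G_A$ be the set of partial PRVs with scope exactly $A$. If $G_A\neq\emptyset$, the *pattern* $o(a)\subseteq G_A$ of a tuple $a\in D(A)$ is the set of these PRVs that are observed at $a$. The tuples with pattern $o$ form the *class* $Z_{A,o}$, with frequency $p_{A,o}=|Z_{A,o}|/N_A$.

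**Definition 2.** *Let $\kappa\ge1$ and $0<\delta\le1$. A nonempty set $Z\subseteq D(A)$ is* $\kappa$-spread *if*

$$\kappa^{-1}\|f\|^2\le\frac1{|Z|}\sum_{a\in Z}f(a)^2\le\kappa\|f\|^2\qquad\text{for all }f\in W_A.$$

*The evidence is* $(\kappa,\delta)$-spread *if the following hold whenever $G_A\neq\emptyset$ and $d_A\ge2$:*

1. *every nonempty class $Z_{A,o}$ is $\kappa$-spread, and*
2. *$\max(p_{A,\emptyset},\,p_{A,G_A})\ge\delta$.*

If $d_A\le1$, then $W_A$ contains only constants and every nonempty set is $1$-spread. In particular, evidence on PRVs with one logvar is unrestricted. The evidence of a liftable query is $(1,1)$-spread. If no two partial PRVs have the same scope, the second condition holds with $\delta=1/2$.

Throughout Sections 3 to 5, the evidence is $(\kappa,\delta)$-spread. Our error bounds use

$$\tau=\min\Big\{\frac{\kappa^2}{\delta},\ \exp\frac{\kappa^2(\kappa-1)}{\delta}\Big\},\qquad\gamma=\tau^h.\tag{6}$$

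We have $\kappa\le\tau\le\gamma$, and $\gamma=1$ if $\kappa=1$.

### 3.2 Constructing the Lifted Posterior

Let $F_A$ consist of the PRVs in $I_A\setminus G_A$ that are not full. Note that $G_L\subseteq F_A$ if $L\supsetneq A$. Objects indexed by an empty set are omitted.

Process the strata by decreasing rank. Delete the rows and columns of full PRVs from $K_A$. Then add the matrices $\Delta_L$ for all $L\supsetneq A$, each in the block of $G_L$. Call the result $\tilde K_A$. Completing the square defines $U_A$ and positive definite matrices $C_A,J_A$ by

$$\tilde K_A[v]=C_A[v_{G_A}]+J_A[v_{F_A}-U_Av_{G_A}].\tag{7}$$

Thus $J_A$ is the $F_A$-block of $\tilde K_A$, and $C_A$ is its Schur complement. For a pattern $o$, let $Y_{A,o}$ be the inverse of the principal submatrix of $C_A$ on $G_A\setminus o$, padded with zeros. Set

$$\bar Y_A=\sum_op_{A,o}Y_{A,o},\qquad\Delta_A=\bar Y_A^{-1}-C_A.\tag{8}$$

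Lemma 2 shows that $\bar Y_A$ is invertible and $\Delta_A\succeq0$, so the recursion is well defined.

**Definition 3.** *The* lifted posterior *is the family $(C_A,J_A,U_A,\bar Y_A)_{A\in\mathcal C}$.*

It consists of $O(M^2|\mathcal C|)$ numbers. Apart from which PRVs are full or hidden, it depends on the evidence only through the pattern frequencies.

### 3.3 Eliminating One Stratum

Let $V_A$ be the space of functions $y:D(A)\to\mathbb R^{G_A}$ that vanish at the observed entries. Let $P_A$ project orthogonally onto $W_A^{G_A}$. Define

$$(\mathcal Y_Af)(a)=Y_{A,o(a)}f(a),\qquad B_A=P_A\mathcal Y_AP_A,\qquad\Delta_A^{\rm ex}=B_A^{-1}-C_A,$$

where the last two are operators on $W_A^{G_A}$. The next lemma identifies $\Delta_A^{\rm ex}$ as the exact effect of the evidence on the lower strata, and compares it with the small matrix $\Delta_A$. We drop the index $A$ from the operators.

**Lemma 2.** *Let $G_A\ne\emptyset$.*

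*(a) We have $\bar Y\succeq(N_A\|C\|)^{-1}I$. On $W_A^{G_A}$, we have $B\approx_\kappa\bar Y$ and $C^{-1}-B\approx_\kappa C^{-1}-\bar Y$.*

*(b) Let $y\in V_A$, $u=Py$ and $z=y-\mathcal YB^{-1}u$. Then $z$ is the $C$-orthogonal projection of $y$ onto $V_A\cap\ker P$, and $C[y-u]=C[z]+\Delta^{\rm ex}[u]$.*

*(c) Both $\Delta$ and $\Delta^{\rm ex}$ are positive semidefinite, and $\Delta^{\rm ex}\approx_\tau\Delta$.*

*Proof.* The matrix $Y_oC$ is the $C$-orthogonal projection onto the vectors that vanish on $o$. Hence $Y_oCY_o=Y_o$ and $0\preceq Y_o\preceq C^{-1}$. Moreover, $Y_\emptyset=C^{-1}$ and $Y_{G_A}=0$.

(a) The matrix $Y_o$ dominates $\|C\|^{-1}$ times the coordinate projection onto $G_A\setminus o$. Each partial PRV is unobserved at some tuple, which gives the first claim. For $f\in W_A^{G_A}$,

$$B[f]=\sum_op_o\cdot\frac1{|Z_o|}\sum_{a\in Z_o}f(a)^\top Y_of(a),$$

where the sum is over nonempty classes. Each $f^\top Y_of$ is a sum of squares of functions in $W_A$. Definition 2 therefore gives $B\approx_\kappa\bar Y$. The same argument applies with $C^{-1}-Y_o$ in place of $Y_o$.

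(b) The function $y'=\mathcal YB^{-1}u$ lies in $V_A$ and satisfies $Py'=u$. Hence $z\in V_A\cap\ker P$. For every $z'$ in this subspace,

$$\langle z',Cy'\rangle=\langle\mathcal YCz',B^{-1}u\rangle=\langle z',B^{-1}u\rangle=0.$$

Since $\mathcal YC\mathcal Y=\mathcal Y$, we have $C[y']=B^{-1}[u]$. Thus $C[y]=C[z]+B^{-1}[u]$. As $P$ commutes with $C$, we also have $C[y]=C[u]+C[y-u]$. Comparing the two identities gives the claim.

(c) Semidefiniteness follows from $B,\bar Y\preceq C^{-1}$. If $d_A\le1$, then $B=\bar Y$ on $W_A^{G_A}$ and we are done. Otherwise put

$$X_0=C^{1/2}\bar YC^{1/2},\quad X_1=C^{1/2}BC^{1/2},\quad X_t=X_0+t(X_1-X_0),\quad\Phi_t=X_t^{-1}-I.$$

We must show $\Phi_1\approx_\tau\Phi_0$. By (a), $X_t\approx_\kappa X_0$ and $I-X_t\approx_\kappa I-X_0$ for $0\le t\le1$.

Suppose first that $p_\emptyset\ge\delta$. Then $X_0\succeq\delta I$, so $X_t\succeq(\delta/\kappa)I$. Consequently,

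$$I-X_t\preceq\Phi_t\preceq(\kappa/\delta)(I-X_t),$$

which gives $\Phi_1\approx_{\kappa^2/\delta}\Phi_0$. Next,

$$\pm(X_1-X_0)\preceq(\kappa-1)(I-X_0)\preceq\kappa(\kappa-1)(I-X_t).$$

The derivative $\Phi_t'=-X_t^{-1}(X_1-X_0)X_t^{-1}$ therefore satisfies

$$\pm\Phi_t'\preceq\kappa(\kappa-1)X_t^{-1}\Phi_t\preceq\frac{\kappa^2(\kappa-1)}{\delta}\Phi_t.$$

Grönwall's inequality, applied to $\Phi_t[f]$ for each $f$, gives the second bound in (6).

Now suppose that $p_{G_A}\ge\delta$. Then $I-X_0\succeq\delta I$, and the same argument applies to $I-X_t$ in place of $X_t$. It compares the operators $(I-X_t)^{-1}-I=\Phi_t^{-1}$ at $t=0$ and $t=1$. Inversion preserves $\approx_\tau$. ∎

### 3.4 Accuracy of the Representation

Take independent centered Gaussians $\zeta_A\in V_A$ and $r_A\in H_A^{F_A}$ with

$$\operatorname{Cov}(\zeta_A(a),\zeta_A(b))=N_AY_{A,o(a)}\mathbf 1[a=b],\qquad\operatorname{Cov}(r_A(a),r_A(b))=J_A^{-1}k_A(a,b).\tag{9}$$

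Their covariance operators are $\mathcal Y_A$ and $J_A^{-1}$. In order of increasing rank, set

$$u_A=\sum_{A'\subsetneq A}(s_{A'})_{G_A},\tag{10}$$

$$x_{G_A}=\zeta_A+\mathcal Y_AB_A^{-1}(u_A-P_A\zeta_A),\tag{11}$$

$$s_A=r_A+U_A(x_{G_A}-u_A).\tag{12}$$

Finally, put $x_i=\sum_{A\subseteq L_i}(s_A)_i$ for hidden PRVs and $x_i=0$ for full PRVs. Let $\tilde\Gamma$ be the covariance operator of the resulting vector $x\in V$. The ground operator $B_A^{-1}$ in (11) is removed in Sections 4 and 5.

**Theorem 1.** *For every parameterized GBN and all $(\kappa,\delta)$-spread evidence, $\tilde\Gamma\approx_\gamma\Gamma$. Moreover, $\operatorname{Cov}(\Delta_A^{1/2}u_A)\preceq\gamma I$ whenever $G_A\ne\emptyset$.*

*Proof.* For an arbitrary $x\in V$, define

$$u_A=P_Ax_{G_A},\qquad z_A=x_{G_A}-\mathcal Y_AB_A^{-1}u_A,\qquad r_A=x^A_{F_A}-U_Ax^A_{G_A}.$$

The map $x\mapsto(z_A,r_A)_A$ is a linear bijection from $V$ onto $\prod_A(V_A\cap\ker P_A)\times H_A^{F_A}$. Its inverse is computed by increasing rank, using (10), then $x_{G_A}=z_A+\mathcal Y_AB_A^{-1}u_A$, and then (12). Indeed, the middle step ensures $P_Ax_{G_A}=u_A$. Hence $x_{G_A}$ has the prescribed lower components, $x^A_{G_A}=x_{G_A}-u_A$, and $x^A_{F_A}=s_A$.

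Consider the positive definite form

$$\tilde q(x)=\sum_A\big(C_A[z_A]+J_A[r_A]\big).$$

Under the density proportional to $\exp(-\tilde q/2)$, all $z_A$ and $r_A$ are independent, and $r_A$ has the law in (9). The density of $\zeta_A$ on $V_A$ is proportional to $\exp(-C_A[\zeta_A]/2)$. By Lemma 2(b), $z_A$ has the law of $\zeta_A-\mathcal Y_AB_A^{-1}P_A\zeta_A$. Thus (10)–(12) generate exactly this Gaussian, and it suffices to show $\tilde q\approx_\gamma q$ on $V$.

For $k=h,\dots,-1$, let

$$q_k=\sum_{\operatorname{rank}A>k}\big(C_A[z_A]+J_A[r_A]\big)+\sum_{\operatorname{rank}A\le k}\Big(K_A+\sum_{\substack{L\supsetneq A\\ \operatorname{rank}L>k}}\Delta_L\Big)[x^A].$$

Then $q_h=q$ and $q_{-1}=\tilde q$. A stratum $A$ of rank $k$ contributes $\tilde K_A[x^A]$ to $q_k$. By (7) and Lemma 2(b), this contribution equals

$$C_A[z_A]+J_A[r_A]+\Delta_A^{\rm ex}[u_A].$$

Since $\Delta_A$ is a constant matrix and the strata are orthogonal, $\Delta_A[u_A]=\sum_{A'\subsetneq A}\Delta_A[x^{A'}_{G_A}]$. Hence there is a single nonnegative form $\nu_k$ with

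$$q_k=\nu_k+\sum_{\operatorname{rank}A=k}\Delta_A^{\rm ex}[u_A],\qquad q_{k-1}=\nu_k+\sum_{\operatorname{rank}A=k}\Delta_A[u_A].$$

Lemma 2(c) gives $q_{k-1}\approx_\tau q_k$. At rank $0$ we have $u_A=0$, so $q_{-1}=q_0$. The other $h$ steps give $\tilde q\approx_\gamma q$.

For $A$ of rank $k$, the same identities give $\Delta_A[u_A]\le q_{k-1}\le\gamma\tilde q$. In coordinates in which $\tilde q$ is the squared Euclidean norm, the map $x\mapsto\Delta_A^{1/2}u_A$ thus has norm at most $\sqrt\gamma$. This proves the second claim. ∎

## 4 Arithmetic Operations with the Lifted Posterior

This section shows how to apply an approximation of $\Gamma$ at a cost linear in $N_E$, even when $N_E$ is much smaller than $N$. We write $c$ for any factor of the form $(M(\Lambda+1)|\mathcal C|)^{O(1)}$, which is independent of the domain sizes.

We first marginalize out the hidden PRVs by taking principal submatrices of the $\Sigma_A$. We keep the strata that lie in a remaining scope, with the same spaces $W_A$ and $H_A$. In this section, $K$, $V$, $\Gamma$ and the lifted posterior refer to this marginal.

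### 4.1 Multiplication

Call a stratum *small* if $N_A\le N_E$. A stratum contained in the scope of a full PRV is small. So is a stratum $A$ strictly contained in the scope $L$ of a partial PRV. To see this, take a nonempty class $Z_{L,o}$ with $o\ne\emptyset$. Restriction to this class is injective on $W_L$, so $N_A\le d_L\le|Z_{L,o}|\le N_E$. Thus only maximal strata can fail to be small.

A function on $D(A)$ is *compact* if it is stored as a sum of tables on small strata $A'\subseteq A$ and one sparse function. The sparse function is supported on the tuples with nonempty pattern and at most one further fixed tuple. A compact function can be evaluated at a tuple in time $c$.

**Lemma 3.** *Linear combinations, multiplication by constant matrices, the projections onto the $H_A$, and the operators $\Pi_A$, $P_A$, $\mathcal Y_A$, $B_A$ and $K$ map compact functions to compact functions in time $cN_E$.*

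*Proof.* Averaging onto a smaller stratum takes one pass over each summand and yields tables on small strata. The components follow from $f^A=\Pi_Af-\sum_{A'\subsetneq A}f^{A'}$. They give $P_A$ and $K$. Finally,

$$\mathcal Y_Af=C_A^{-1}f+(\mathcal Y_A-C_A^{-1})f,$$

and the last term is supported on the tuples with nonempty pattern. Composition gives $B_A$. ∎

### 4.2 Inversion

We use Richardson iteration. If $X\succ0$ and $X'\approx_gX^{-1}$, then

$$\big(1-(1-g^{-2})^t\big)X^{-1}\ \preceq\ \sum_{j<t}(I-g^{-1}X'X)^jg^{-1}X'\ \preceq\ X^{-1}.\tag{13}$$

Indeed, multiplying the sum by $X^{1/2}$ on both sides gives $I-(I-g^{-1}X^{1/2}X'X^{1/2})^t$.

Let $\chi$ bound the ratio of the largest to the smallest eigenvalue among all matrices $K_A$ of Lemma 1. The traces of the $K_A$ and their inverses supply such a bound. It remains valid after marginalization. For $0<\varepsilon\le1/2$, put

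$$T=1+\frac{\log(\gamma\chi N/\varepsilon)}{|\log(1-\gamma^{-4})|}\ \le\ 1+\gamma^4\log(\gamma\chi N/\varepsilon),\tag{14}$$

with $T=1$ if $\gamma=1$.

**Lemma 4.** *There is a self-adjoint operator $\hat\Gamma\approx_{\gamma^2}\Gamma$ that maps compact vectors to compact vectors in time $cTN_E$.*

*Proof.* Write $\tilde\Gamma=\Psi\Theta\Psi^\top$, where $\Psi$ is the linear map (10)–(12) and $\Theta$ is the covariance operator of its inputs. If $\kappa=1$, then $B_A=\bar Y_A$ and we take $\hat\Gamma=\tilde\Gamma$. Otherwise, replace each $B_A^{-1}$ by the sum in (13), with $X=B_A$, $X'=\bar Y_A^{-1}$ and $g=\kappa$. This defines $\hat\Psi$ and $\hat\Gamma=\hat\Psi\Theta\hat\Psi^\top$. The range of $\hat\Gamma$ still lies in $V$.

The adjoint is applied by running the adjoint operations in reverse order, where the adjoint of an inclusion $R_{A'}\subseteq R_A$ is $\Pi_{A'}$. By Lemma 3, applying $\hat\Gamma$ costs $ctN_E$.

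It remains to choose $t$. Rescale so that the eigenvalues of the $K_A$ lie in $[1,\chi]$. Lemma 2(a) gives $\|\Delta_L\|\le N\|\tilde K_L\|$, and different $\Delta_L$ occupy disjoint blocks. Downward induction yields

$$I\preceq\tilde K_A\preceq\chi(2N)^{h-\operatorname{rank}A}I.$$

With $\Xi=\chi(2N)^h$, it follows that $\|\Theta\|,\|\mathcal Y_A\|\le1$ and $\|U_A\|\le\Xi$. Both $B_A^{-1}$ and its replacement have norm at most $\kappa N\Xi$, and they differ by at most $\kappa N\Xi(1-\kappa^{-2})^t$.

The map $\Psi$ is a composition of at most $h+1$ stages, one per rank. Since $|\mathcal C|\le N$, each stage has norm at most $(\gamma\chi N)^{O(h)}$. Replacing one stage at a time gives

$$\|\hat\Gamma-\tilde\Gamma\|\le(\gamma\chi N)^{O(h^2)}(1-\kappa^{-2})^t.$$

On $V$ we have $\tilde\Gamma\succeq(\gamma\chi)^{-1}I$. An error of at most $(1-\gamma^{-1})/(\gamma\chi)$ therefore implies $\hat\Gamma\approx_\gamma\tilde\Gamma$. Now $1-\kappa^{-2}\le2(1-\gamma^{-1})$ and $1-\kappa^{-2}\le1-\gamma^{-4}$. Using the first bound for one factor and the second for the others, we see that $t=O(h^2T)$ suffices. Theorem 1 completes the proof. ∎

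## 5 Lifted Query Answering

We assume that the matrices of Lemma 1 have been computed. The lifted posterior then costs $cN_E$, because each stratum has at most $N_E+1$ nonempty classes.

### 5.1 Covariances Without Grounding

Here we keep the hidden PRVs. Replace (11) by the local rule

$$x_{G_A}(a)=\zeta_A(a)+Y_{A,o(a)}\bar Y_A^{-1}u_A(a).\tag{15}$$

Let $\Sigma^{\rm loc}$ be the resulting covariance matrix of the query randvars. Each of them is now a linear combination of the inputs (9) at restrictions of its own tuple. Given the lifted posterior and the patterns at these restrictions, $\Sigma^{\rm loc}$ can therefore be computed in time $cN_Q^2$.

Let $\alpha$ be the maximum of $d_A/|Z_{A,o}|$ over the nonempty classes, with $\alpha=0$ if no PRV is partial.

**Theorem 2.** *Suppose that the evidence is $(\kappa,\delta)$-spread and that $\vartheta=(\gamma^3\alpha MN_Q)^{1/2}<1$. Then*

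$$\gamma^{-1}(1-\vartheta)^2\,\Sigma^{\rm loc}\preceq\Sigma^*\preceq\gamma(1+\vartheta)^2\,\Sigma^{\rm loc}.$$

*In particular, $\Sigma^{\rm loc}=\Sigma^*$ for liftable queries.*

*Proof.* Let $x$ be generated with (11) and $x^{\rm loc}$ with (15), from the same inputs. Then $x$ satisfies the local recursion with $\zeta_A$ replaced by $\zeta_A+\mathcal Y_Aw_A$, where

$$w_A=(\Delta_A^{\rm ex}-\Delta_A)u_A-B_A^{-1}P_A\zeta_A\ \in W_A^{G_A}.$$

The two terms are independent, since $u_A$ depends only on lower strata. The second has covariance $B_A^{-1}\preceq\gamma\bar Y_A^{-1}$. By Lemma 2(c), $\Delta_A^{\rm ex}-\Delta_A=\Delta_A^{1/2}\Omega\Delta_A^{1/2}$ with $\|\Omega\|\le\gamma-1$. Theorem 1 then bounds the covariance of the first term by $\gamma(\gamma-1)^2\Delta_A$. Since $\Delta_A\preceq\bar Y_A^{-1}$, we obtain $\operatorname{Cov}(w_A)\preceq\gamma^3\bar Y_A^{-1}$.

Let $a$ have pattern $o$ and let $b\in\mathbb R^{G_A}$. From $\bar Y\succeq p_oY_o$ we get $Y_o\bar Y^{-1}Y_o\preceq Y_o/p_o$. Using $\|\phi_a\|^2=d_A$ and (9),

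$$\operatorname{Var}\big(b^\top Y_ow_A(a)\big)\le\frac{\gamma^3d_A}{p_o}\,b^\top Y_ob\le\gamma^3\alpha\operatorname{Var}\big(b^\top\zeta_A(a)\big).\tag{16}$$

Let $f$ be a linear combination of query randvars. Then

$$f(x^{\rm loc})=\sum_jb_j^\top\zeta_{A_j}(a_j)+f'(r),$$

where $f'$ is linear and the sum has at most $MN_Q$ distinct pairs $(A_j,a_j)$. All these terms are independent. Moreover,

$$f(x)-f(x^{\rm loc})=\sum_jb_j^\top(\mathcal Y_{A_j}w_{A_j})(a_j).$$

By the triangle inequality, (16) and Cauchy–Schwarz, the standard deviation of this difference is at most $\vartheta$ times that of $f(x^{\rm loc})$. Theorem 1 compares the variance of $f(x)$ with the posterior variance. ∎

### 5.2 Answers to Any Accuracy

**Theorem 3.** *Suppose that the evidence is $(\kappa,\delta)$-spread for given $\kappa$ and $\delta$, and let $T$ be as in (14). A deterministic algorithm computes, in time $c(T^2N_E+N_Q)$, a vector $\hat\mu$ with*

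$$(\hat\mu-\mu^*)^\top(\Sigma^*)^{-1}(\hat\mu-\mu^*)\le\varepsilon^2\,e^\top\Sigma_{EE}^{-1}e.\tag{17}$$

*At $N_Q$ times this cost, it computes $\hat\Sigma$ with $(1-\varepsilon)\Sigma^*\preceq\hat\Sigma\preceq\Sigma^*$. If $\kappa=1$, both answers are exact and the mean costs $c(N_E+N_Q)$.*

The error in (17) is measured in posterior standard deviations. For data drawn from the model, $e^\top\Sigma_{EE}^{-1}e$ has expectation $N_E$.

*Proof.* We first work in the marginal of Section 4. Apply (13) on $V$, with $X=\Gamma^{-1}$, $X'=\hat\Gamma$, $g=\gamma^2$ and $t=\lceil T\rceil$. Here $X$ is $K$ followed by the projection onto $V$. The projection need not be computed, because $\hat\Gamma$ vanishes on $V^\perp$. We obtain an operator $\Gamma_t$ with

$$(1-\varepsilon/\chi)\Gamma\preceq\Gamma_t\preceq\Gamma,$$

and $\Gamma_t=\Gamma$ if $\kappa=1$. By Lemmas 3 and 4, applying it to a compact vector costs $cT^2N_E$.

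Let $x^0$ be the evidence padded with zeros, which is compact. The posterior mean is $m=x^0-\Gamma Kx^0$. It is $q$-orthogonal to $V$, and $q(m)=e^\top\Sigma_{EE}^{-1}e$. Put $\hat m=x^0-\Gamma_tKx^0$. Since $\|x^0\|\le\|m\|$, we have $q(x^0-m)\le q(x^0)\le\chi q(m)$. Hence

$$q(\hat m-m)\le(\varepsilon/\chi)^2q(x^0-m)\le\varepsilon^2q(m).\tag{18}$$

Now restore the hidden PRVs, and let $y$ collect all other PRVs. By (4), conditioning on $y$ is a regression with a block of $\Sigma_A$ in each stratum separately. The query vector is therefore $\mathcal Ry$ plus a residual independent of $y$, for a linear map $\mathcal R$. Once a compact $y$ has been split into strata, each entry of $\mathcal Ry$ costs $c$. The residual covariance $\Sigma^{\rm res}$ is obtained from Schur complements of the $\Sigma_A$ and the kernels $k_A$, at cost $c$ per entry. We have

$$\mu^*=\mathcal Rm,\qquad\Sigma^*=\Sigma^{\rm res}+\mathcal R\Gamma\mathcal R^\top.$$

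Return $\hat\mu=\mathcal R\hat m$. For $v\in V$ and any vector $b$, Cauchy–Schwarz gives

$$(b^\top\mathcal Rv)^2\le(b^\top\mathcal R\Gamma\mathcal R^\top b)\,q(v)\le(b^\top\Sigma^*b)\,q(v).$$

Taking $v=\hat m-m$ and using (18) proves (17).

The row of $\mathcal R$ for a query randvar is a combination of the functions $k_A(a,\cdot)$ at its tuple $a$. These are projections of point masses, so the row is compact, with $a_A$ as the further tuple. Thus $N_Q$ applications of $\Gamma_t$ give $\hat\Sigma=\Sigma^{\rm res}+\mathcal R\Gamma_t\mathcal R^\top$, which satisfies the stated bounds. ∎

For a liftable query, Theorems 2 and 3 give the exact mean in time $c(N_E+N_Q)$ and each exact covariance entry in time $c$.

## 6 Complexity

We now bound $\kappa$, $\delta$ and $\alpha$ for random evidence.

### 6.1 Random Sets Are Spread

We use the matrix Chernoff bound [Tropp, 2012, Theorem 1.1] in the following form. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of its expectation, and let $0<\theta<1$. With probability at least $1-2d\exp(-\theta^2\mu_{\min}/(3R))$, all eigenvalues of the sum lie in $[(1-\theta)\mu_{\min},(1+\theta)\mu_{\max}]$. The following application is standard in least squares approximation [Cohen et al., 2013].

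**Lemma 5.** *Let $d_A\ge1$, and let $Z$ contain each tuple of $D(A)$ independently, with probabilities in $[\pi,\omega\pi]$, where $\pi>0$. With probability at least $1-2d_A\exp(-\theta^2\pi N_A/(3d_A))$, the set $Z$ is $\omega\frac{1+\theta}{1-\theta}$-spread and $|Z|\ge(1-\theta)\pi N_A$.*

*Proof.* Apply the bound to $N_A^{-1}\sum_{a\in Z}\phi_a\phi_a^\top$ on $W_A$. The summands have norm at most $d_A/N_A$, and the expectation has its eigenvalues in $[\pi,\omega\pi]$. For all unit vectors $f\in W_A$, we obtain

$$(1-\theta)\pi\le N_A^{-1}\sum_{a\in Z}f(a)^2\le(1+\theta)\omega\pi.$$

The choice $f=1$ puts $|Z|/N_A$ in the same interval. Dividing gives the claim. ∎

### 6.2 Runtime Under Random Evidence

Fix the graph, scopes, weights and variances, and a constant $k\ge1$. Let all domain sizes lie in $[n,n^k]$, and use the whole domains as the window. Designate each PRV as full, hidden or *random*. The groundings of random PRVs are observed independently of each other.

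**Theorem 4.** *In this setting, there is a constant $C_0$ such that each of the following holds with probability at least $1-n^{-k}$ for all large $n$, simultaneously for all $e$ and $Q$.*

*(a) Suppose that each random PRV has a fixed observation rate in $(0,1)$. Then the mean can be computed to accuracy $\varepsilon=n^{-k}$ in (17) in time*

$$O(N_E+N_Q).$$

*If $N_Q=o(n)$, then $\Sigma^{\rm loc}$ approximates $\Sigma^*$ within a factor $1+O\big(\sqrt{(\log n+N_Q)/n}\big)$.*

*(b) Suppose that each grounding of a random PRV has its own arbitrary probability in $[\sigma,1-\sigma]$, where $\sigma^Mn\ge C_0\log n$. Then the mean costs*

$$\sigma^{-O(1)}N_E\log^2(n/\varepsilon)+O(N_Q).$$

*(c) Suppose that the random PRVs have distinct scopes, and that the one with scope $A$ has a rate $p_A$ with $\min(p_A,1-p_A)N_A\ge C_0d_A\log n$. Then the mean costs*

$$O(N_E\log^2(n/\varepsilon)+N_Q).$$

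*The constants depend on the network, on $k$ and, in (a), on the rates.*

*Proof.* By the triangular formula in Lemma 1, all entries of $K_A$ and $K_A^{-1}$ are polynomially bounded in $n$. Hence $\log(\chi N)=O(\log n)$. Every function in $W_A$ is a sum of functions that each ignore one logvar of $A$, so $d_A/N_A\le S/n$.

Strata with $d_A=0$ impose no condition and contribute nothing to $\alpha$. For each other scope, apply Lemma 5 to every pattern of its random PRVs. There are constantly many such patterns, so a union bound suffices. On the resulting event, every pattern occurs, and these random PRVs are all partial.

(a) Each pattern has constant probability, and $\omega=1$. Take $\theta$ to be a large constant times $\sqrt{\log n/n}$. Then $\delta=\Omega(1)$, $\alpha=O(1/n)$, and both $\kappa$ and $\gamma$ are $1+O(\sqrt{\log n/n})$. The denominator in (14) is $\Omega(\log n)$, so $T=O(1)$. Apply Theorems 2 and 3.

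(b) Take $\theta=1/2$, $\pi=\sigma^M$ and $\omega=\sigma^{-M}$. This gives $\kappa=3\sigma^{-M}$ and $\delta=\sigma^M/2$. Hence $\gamma\le(18\sigma^{-3M})^h$, and Theorem 3 applies.

(c) Take $\theta=1/2$ and $\omega=1$. Then $\kappa=3$, $\delta=1/2$ and $\gamma\le18^h$, so $T=O(\log(n/\varepsilon))$. ∎

If every PRV is random with rate $1/2$, the evidence set is uniform among all $2^N$ subsets. Part (a) thus holds for all but a fraction $n^{-k}$ of all evidence sets, with a runtime linear in the size of the input.

Part (b) is a smoothed bound in the sense of Spielman and Teng [2004]. An adversary may choose any evidence set, after which each observation indicator is flipped with probability $\sigma$.

Part (c) covers sparse evidence. A spread class needs at least $d_A$ tuples, so its threshold is within a logarithmic factor of what Definition 2 permits.

## 7 Evaluation on the Running Example

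We evaluate the lifted posterior in closed form and report no experiments. In Example 1, let all weights and variances be $1$. Let Effect be hidden and Severity full, and let a fraction $p\in(0,1)$ of the doses be recorded.

In the top stratum, $C=n^2$ and $\bar Y=(1-p)/n^2$, so $\Delta=n^2p/(1-p)$. Write $v_1$ for Effect and $v_2$ for Dose. The form $\tilde K$ in the stratum {Medicine} is

$$nv_1^2+n^2(v_2-v_1)^2+\Delta v_2^2 .$$

In the empty stratum, Severity adds $n^3v_2^2$. The diagonal kernel values of these two strata are $n-1$ and $1$. Eliminating $v_2$ gives the variance of one effect under (10)–(12):

$$\frac{n-1}{n(1+np)}+\frac1{n(1+np')},\qquad p'=\frac{n(1-p)+p}{n(1-p)+1}.\tag{19}$$

By Theorem 1, this is within a factor $\gamma$ of the true posterior variance, for every medicine. If doses are recorded at random at a constant rate, the factor is $1+O(\sqrt{\log n/n})$ with high probability, although no two medicines are interchangeable.

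Some condition on the evidence is necessary. Suppose that two medicines have no recorded dose. By symmetry, the difference of their effects is uncorrelated with the evidence and keeps its variance $2$. Each effect then has posterior variance at least $1/2$, whereas (19) is at most $1/(1+np)$.

## 8 Conclusion and Outlook

Lifted query answering in GBNs with overlaps does not require evidence that preserves a symmetry. Spread evidence suffices, and for a fixed network with polynomially related domain sizes, almost all evidence is spread. The pattern frequencies determine a lifted posterior whose error bounds are independent of the weights and variances. It yields covariances of small queries without grounding, and means in linear or nearly linear time under the random models of Theorem 4.

For $\kappa>1$ the answers are approximate, and the runtimes count arithmetic operations rather than bit operations. We give no guarantee for evidence that is not spread. The next steps are an analysis in finite precision and the treatment of observation rates that vary by orders of magnitude between individuals.

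## References

[Axelsson and Vassilevski, 1989] O. Axelsson and P. S. Vassilevski. Algebraic multilevel preconditioning methods I. *Numerische Mathematik*, 56, 1989.

[Choi et al., 2010] J. Choi, E. Amir, and D. J. Hill. Lifted inference for relational continuous models. In *UAI*, 2010.

[Cohen et al., 2013] A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13, 2013.

[Ghosh et al., 2022] S. Ghosh, T. Hastie, and A. B. Owen. Backfitting for large scale crossed random effects regressions. *Annals of Statistics*, 50(1), 2022.

[Hartwig and Möller, 2020] M. Hartwig and R. Möller. Lifted query answering in Gaussian Bayesian networks. In *PGM*, pages 233–244, 2020.

[Hartwig et al., 2021] M. Hartwig, T. Braun, and R. Möller. Handling overlaps when lifting Gaussian Bayesian networks. In *IJCAI*, pages 4228–4234, 2021.

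[Hartwig et al., 2024] M. Hartwig, R. Möller, and T. Braun. An extended view on lifting Gaussian Bayesian networks. *Artificial Intelligence*, 2024.

[Lin et al., 2025] J. A. Lin, S. Ament, M. Balandat, D. Eriksson, J. M. Hernández-Lobato, and E. Bakshy. Scalable Gaussian processes with latent Kronecker structure. arXiv:2506.06895, 2025.

[Lyu et al., 2025] Z. Lyu, S. A. Sisson, and A. H. Welsh. On the inverse of covariance matrices for unbalanced crossed designs. arXiv:2512.09273, 2025.

[Minka, 2001] T. P. Minka. Expectation propagation for approximate Bayesian inference. In *UAI*, 2001.

[Nelder, 1965] J. A. Nelder. The analysis of randomized experiments with orthogonal block structure I. *Proceedings of the Royal Society A*, 283, 1965.

[Pandolfi et al., 2024] A. Pandolfi, O. Papaspiliopoulos, and G. Zanella. Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729, 2024.

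[Papaspiliopoulos et al., 2020] O. Papaspiliopoulos, G. O. Roberts, and G. Zanella. Scalable inference for crossed random effects models. *Biometrika*, 107(1), 2020.

[Poole, 2003] D. Poole. First-order probabilistic inference. In *IJCAI*, pages 985–991, 2003.

[Shachter and Kenley, 1989] R. D. Shachter and C. R. Kenley. Gaussian influence diagrams. *Management Science*, 35(5):527–550, 1989.

[Spielman and Teng, 2004] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

[Tjur, 1984] T. Tjur. Analysis of variance models in orthogonal designs. *International Statistical Review*, 52(1), 1984.

[Tropp, 2012] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

[Van den Broeck and Darwiche, 2013] G. Van den Broeck and A. Darwiche. On the complexity and approximation of binary evidence in lifted inference. In *NIPS*, 2013.
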